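# Minimax Approach for Finding Sliding Window Portfolios: Optimal Rates and the Constant π²/8

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sliding window portfolio is a fixed function of the last $h$ observations of the market. We study the smallest loss of growth rate, relative to the best constant rebalanced portfolio, that such a rule can guarantee without statistical assumptions. Restarting a universal algorithm gives a loss of order $(\log h)/h$. We determine when the logarithm is necessary in the settings below, and find several exact constants.

For $\delta$-strongly concave payoffs with gradients bounded by $K$, we construct a rule which loses at most $\pi^2K^2/(8\delta(h+1))$ per period, and we prove that $\pi^2/8$ cannot be lowered. Next we take $m$ stocks with finitely many outcomes which span $\mathbb R^m$ and admit no arbitrage, and benchmark portfolios which keep at least a fixed $\varepsilon\in(0,1/m)$ in each stock. The optimal loss then has order $1/h$ or $(\log h)/h$, according to a test from linear algebra. On complete markets it is asymptotic to $(m-1)\pi^2/(8h)$. Against all constant rebalanced portfolios, it has order $1/h$ for horse races, and it is asymptotic to $(m-1)(\log h)/(2h)$ when the price relatives range over a cube.

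KEYWORDS: universal portfolios, sliding window, bounded recall, minimax regret, extremal polynomials

## 1 Introduction

This paper is about the cost of discarding old market data. Cover [4] showed that an investor can match the growth rate of the best constant rebalanced portfolio (BCRP) on every sequence of prices. Gaivoronski and Stella [8] obtained the same growth, under concavity and boundedness conditions, by holding the portfolio which is best for the whole past. For nonstationary markets they proposed to keep only the last $h$ observations, and they left the theory of this proposal open. We ask what can be guaranteed with these $h$ observations when they are used in the best possible way.

Some notation is needed to compare the answer with earlier work. There are $m\ge2$ stocks, and $z^t$ is the vector of price relatives in period $t$. A portfolio is a point $x$ of the simplex $X=\{x\ge0:\sum_ix_i=1\}$, and its payoff is $f^t(x)=\log\langle z^t,x\rangle$. As in [8], we also consider general concave payoffs on a compact convex set $X$. Logarithms are natural.

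**Definition 1 (Window rule and its loss)**

*A window rule of length $h$ is a map $\Phi$ which selects $x^t=\Phi(f^{t-h},\dots,f^{t-1})\in X$ for $t>h$. Its loss against a set $Y\subseteq X$ on a given sequence is*

$$\limsup_{n\to\infty}\frac1n\ \max_{u\in Y}\sum_{t=h+1}^n\big(f^t(u)-f^t(x^t)\big).$$

*If $Y$ is not mentioned, then $Y=X$. For a set $Z$ of nonzero nonnegative vectors, $L_h(Z,Y)$ is the infimum over window rules of the supremum of the loss over all sequences $z^t\in Z$.*

The obvious rule, which holds the BCRP of the window, does badly. Let the market alternate $h$ periods of $(2,1)$ with $h$ periods of $(1,2)$. When the first outcome fills a fraction $s$ of the window, this rule puts $3s-1$, clipped to $[0,1]$, into the first stock. Each intermediate value of $s$ is followed equally often by the two outcomes. As $h\to\infty$, the loss therefore tends to a limit of at least $\frac13\log\frac98$. Failures of this kind were found for linear payoffs by Zapechelnyuk [18] and by Schneider and Vodrahalli [16].

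The remedy in [16] is to restart a good algorithm every $h+1$ periods and to average over the restart times. For linear payoffs this gives the optimal order $h^{-1/2}$. Combined with the regret bounds of [5, 9], it gives $O((\log h)/h)$ for portfolios and for strongly concave payoffs.

Better rates are known under further assumptions on the data. For independent identically distributed (i.i.d.) strongly concave payoffs the order is $1/h$ [10]. For i.i.d. horse races the optimal loss is asymptotic to $(m-1)/(2h)$ [3, 12]. The leave-one-out bounds of [7] have order $1/h$ and, in our terms, cover sequences of period $h+1$. For arbitrary sequences these results leave a gap of a factor $\log h$.

We close this gap in the following cases. Here $m$ is fixed, $h\to\infty$, and $X_\varepsilon=\{x\in X:\min_ix_i\ge\varepsilon\}$ with a fixed $0<\varepsilon<1/m$.

| Payoffs or market | Benchmark | Optimal loss |
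|---|---|---|
| $\delta$-strongly concave, gradients at most $K$, worst domain | $X$ | $\sim\pi^2K^2/(8\delta h)$ |
| complete, no arbitrage | $X_\varepsilon$ | $\sim(m-1)\pi^2/(8h)$ |
| finite, spanning, no arbitrage | $X_\varepsilon$ | order $1/h$ or $(\log h)/h$, with a criterion |
| horse race | $X$ | between $(1-o(1))(m-1)\pi^2/(8h)$ and $3.6m/h$ |
| $Z=[z^-,z^+]^m$, $0<z^-<z^+$ | $X$ | $\sim(m-1)(\log h)/(2h)$ |

With full memory, arbitrary and i.i.d. horse races have the same leading regret $\frac{m-1}2\log n$. With a window, arbitrary sequences cost asymptotically at least $\pi^2/4$ times as much. Since betting on a horse race is the same as assigning probabilities, this is also a statement about sliding window codes.

Section 2 constructs the rule for strongly concave payoffs. Section 3 proves the matching lower bound. Section 4 treats stock markets, and Section 5 gives examples and open questions.

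Two neighbouring lines of work impose different restrictions. The tracking algorithms of [11, 19] adapt to changing markets, but their decisions depend on the entire past. The predictors of [14] have finitely many states, but a state may retain arbitrarily old information.

## 2 Relay portfolios

In this section $X$ is a compact convex subset of a Euclidean space, $D$ is its diameter, and $P_X$ is the projection onto it.

Our rule keeps estimates of ages $0,\dots,h$. In each period a new estimate is started and the oldest is dropped. Unlike in [16], the estimates cooperate: each receives its gradient at a point where it is mixed with all the younger ones. Gradients at running averages are familiar from [1, 6], and the intermediate comparison points in the proof resemble those of [17].

Put

$$c_j=\cos\frac{j\pi}{2(h+1)},\qquad s_j=1-c_j^2\quad(0\le j\le h+1),\qquad w_j=c_j-c_{j+1}\quad(0\le j\le h).$$

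**Definition 2 (Relay portfolio)**

1. *Fix $x^0\in X$. Set $b_j^1=x^0$ for all $j$, and $b_0^t=x^0$ for all $t$.*
2. *In period $t$ hold $x^t=\sum_{j=0}^hw_jb_j^t$.*
3. *After observing $f^t$, compute for $j=0,\dots,h$*

$$y_j^t=\sum_{i<j}w_ib_i^t+c_jb_j^t,\qquad b_{j+1}^{t+1}=P_X\Big(b_j^t+\frac{w_j}{\delta s_{j+1}}\nabla f^t(y_j^t)\Big).\tag{1}$$

The points $x^t$ and $y_j^t$ are convex combinations, so they lie in $X$. The point $b_{h+1}^{t+1}$ is used only in the proof. By induction, for $t>j$ the estimate $b_j^t$ is a fixed function of $f^{t-j},\dots,f^{t-1}$. Thus the relay portfolio is a window rule of length $h$. It needs $h$ gradients and $h$ projections per period.

**Theorem 1** *Suppose that every $f^t$ is differentiable and satisfies two conditions:*

1. *The function $f^t(x)+\frac\delta2\|x\|^2$ is concave on $X$, where $\delta>0$.*
2. *$\|\nabla f^t(x)\|\le K$ on $X$.*

*Then, for all $t_1\le t_2$ and all points $u^t\in X$, the relay portfolio satisfies*

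$$\sum_{t=t_1}^{t_2}\big(f^t(u^t)-f^t(x^t)\big)\le(t_2-t_1+1)\frac{\pi^2K^2}{8\delta(h+1)}+\delta hD\Big(\frac D2+\sum_{t=t_1}^{t_2-1}\|u^{t+1}-u^t\|\Big).$$

*In particular, its loss is at most $\pi^2K^2/(8\delta(h+1))$.*

**Proof.** Fix $t$ and $u\in X$, and omit the superscript $t$. We pass from $u$ to the portfolio held through the points

$$v_j=\sum_{i<j}w_ib_i+c_ju,\qquad v_0=u,\quad v_{h+1}=x^t.$$

Let $e=u-b_j$ and $g=\nabla f(y_j)$. Then $v_j=y_j+c_je$ and $v_{j+1}=y_j+c_{j+1}e$. The function $c\mapsto f(y_j+ce)+\frac\delta2c^2\|e\|^2$ is concave on $[0,c_j]$ and has slope $\langle g,e\rangle$ at zero. Therefore

$$f(v_j)-f(v_{j+1})\le w_j\langle g,e\rangle-\frac\delta2(s_{j+1}-s_j)\|e\|^2.\tag{2}$$

Projection does not increase the distance to $u$, so (1) gives

$$w_j\langle g,e\rangle\le\frac{\delta s_{j+1}}2\big(\|e\|^2-\|b_{j+1}^{t+1}-u\|^2\big)+\frac{w_j^2K^2}{2\delta s_{j+1}}.\tag{3}$$

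The sine is increasing on $[0,\pi/2]$, which gives $w_j\le\frac{\pi}{2(h+1)}\sqrt{s_{j+1}}$. Combining (2) and (3), we obtain

$$f(v_j)-f(v_{j+1})\le\frac\delta2\big(s_j\|b_j^t-u\|^2-s_{j+1}\|b_{j+1}^{t+1}-u\|^2\big)+\frac{\pi^2K^2}{8\delta(h+1)^2}.$$

Put $E_t(u)=\frac\delta2\sum_{j=1}^hs_j\|b_j^t-u\|^2$. Summation over $j=0,\dots,h$, with $s_0=0$, yields

$$f^t(u)-f^t(x^t)\le E_t(u)-E_{t+1}(u)+\frac{\pi^2K^2}{8\delta(h+1)}.$$

On $X$, the function $E_t$ lies between $0$ and $\delta hD^2/2$ and has Lipschitz constant $\delta hD$. Take $u=u^t$ and sum over $t$. ◇

The logarithmic payoff of a single period need not be strongly concave, so for stock markets we group periods into blocks. A *block strategy* with parameters $(J,k)$ cuts time into blocks of length $k$. Its decision is a fixed function of the $J$ preceding blocks and of the observed part of the current block. The next lemma is the averaging argument of [16].

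**Lemma 1** *Let the payoffs be concave and $(J+1)k\le h+1$. For every block strategy there is a window rule of length $h$ whose loss, on each sequence, is at most the largest loss of the strategy over the $k$ placements of the block boundaries.*

**Proof.** Average the decisions of the $k$ placements. In any period, each position within a block occurs in exactly one placement. Hence the average is a fixed function of the last $(J+1)k-1$ payoffs. By concavity, its payoff is at least the average payoff. ◇

The hypothesis below is the nondegeneracy condition of [8], imposed on every stretch of $k$ periods.

**Corollary 1** *Suppose that $0<z^-\le z_i^t\le z^+$, and that the average of $z^tz^{tT}/\|z^t\|^2$ over any $k$ consecutive periods has smallest eigenvalue at least $\delta>0$. For $h\ge k$, one window rule has loss at most*

$$\frac{\pi^2m(z^+/z^-)^2}{8\delta\lfloor(h+1)/k\rfloor}$$

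*on all such sequences.*

**Proof.** Since $\langle z,x\rangle\le\|z\|$, the average payoff of a block is $\delta$-strongly concave. Its gradient has norm at most $\sqrt m\,z^+/z^-$. Apply Theorem 1 to these averages with window $J=\lfloor(h+1)/k\rfloor-1$, and then apply Lemma 1. ◇

## 3 Lower bound for window rules

We now build a random sequence whose long run frequencies are hard to infer from a window, although the sequence offers little short term predictability. The best compromise between these two requirements comes from an extremal problem for polynomials.

Call $p(\zeta)=\sum_{i=0}^Jp_i\zeta^i$ *admissible* if $p(0)=1$ and $p(1)=0$. Lachance, Saff and Varga [13], solving a problem of Halász, proved that for $J\ge1$

$$\min_{p\ \mathrm{admissible}}\ \max_{|\zeta|=1}|p(\zeta)|=\Lambda_J:=\Big(\cos\frac{\pi}{2(J+1)}\Big)^{-(J+1)}.\tag{4}$$

Taking real parts of the coefficients does not increase the maximum, so we use only real polynomials. Note that

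$$J\log\Lambda_J\to\pi^2/8\qquad(J\to\infty).\tag{5}$$

**Lemma 2** *Let $0<\sigma_0<\Lambda_J$. There exist a centered, stationary, ergodic Gaussian sequence $(\xi_j)$ of unit variance and an independent centered Gaussian variable $\mu$ with the following properties:*

1. *The vector $(\mu+\xi_j)_{-J\le j\le0}$ is nondegenerate.*
2. *The conditional variance $\sigma^2$ of its last coordinate, given the others, exceeds $\sigma_0^2$.*

**Proof.** Consider the positive semidefinite symmetric Toeplitz matrices of order $J+1$ with unit diagonal. They form a compact convex set. It contains the matrices $(\cos(i-l)\omega)_{i,l}$, whose quadratic forms are $|p(e^{\mathrm i\omega})|^2$. By (4) and the minimax theorem, some $T$ in this set satisfies $p^TTp\ge\Lambda_J^2$ for every admissible $p$.

Choose $\eta\in(0,1)$ with $(1-\eta)\Lambda_J^2>\sigma_0^2$. The Toeplitz matrix $T'=(1-\eta)T+\eta I$ is positive definite. It is therefore the covariance of $J+1$ consecutive terms of an ergodic stationary Gaussian autoregression, which we take as $\xi$. If $\mu$ has variance $B$, then

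$$\sigma^2=\min_{p_0=1}\big(p^TT'p+B\,p(1)^2\big).$$

As $B\to\infty$, the minimizers stay bounded and all their limit points are admissible. Thus $\sigma>\sigma_0$ for large $B$. ◇

From now on $d=m-1$, and $H$ denotes the entropy of a random variable or of a probability vector.

**Lemma 3** *Let $\theta^0$ be a positive probability vector on $m$ letters, and let $0<c<d\pi^2/8$. For all large $h$ there is a stationary random sequence of letters $(a_t)$ whose frequencies converge almost surely to a random vector $\theta$, with*

$$\mathbf E\|\theta-\theta^0\|^4=O(h^{-2}),\qquad H(a_0\mid a_{-h},\dots,a_{-1})\ge\mathbf EH(\theta)+\frac ch.\tag{6}$$

**Proof.**

*1. Construction.* By (5) and Lemma 2, fix $J$, $\xi$ and $\mu$ with $dJ\log\sigma>c$. Take $d$ independent copies, so that $\mu$ and $\xi_j$ now lie in $\mathbb R^d$. Put $k=\lceil h/J\rceil$.

A prime will denote the first $d$ coordinates of a vector. Let $\Sigma=\operatorname{diag}(\theta^{0\prime})-\theta^{0\prime}\theta^{0\prime T}$. Then $\det\Sigma=\prod_{a=1}^m\theta_a^0$, and the Hessian of $H$ at $\theta^0$ in these coordinates is $-\Sigma^{-1}$. Define count vectors $N_j$ with sum $k$ by

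$$N_j'=\lfloor k\theta^{0\prime}\rfloor+\big\lfloor\sqrt k\,\Sigma^{1/2}(\mu+\xi_j)\big\rfloor.$$

If one of the $m$ counts is negative, use $N_j'=\lfloor k\theta^{0\prime}\rfloor$ instead. This correction has probability exponentially small in $k$.

Given all the counts, draw independent words $W_j$, each uniformly among the words with counts $N_j$. Concatenate them and shift the origin by an independent amount, uniform on $\{0,\dots,k-1\}$. The resulting sequence is stationary.

By ergodicity of $\xi$, its frequencies converge to $\theta=\mathbf E[N_0\mid\mu]/k$. Dominated convergence gives, in every $L^q$ with $q<\infty$,

$$\sqrt k\,(N_0/k-\theta^0)'\to\Sigma^{1/2}(\mu+\xi_0),\qquad\sqrt k\,(\theta-\theta^0)'\to\Sigma^{1/2}\mu.\tag{7}$$

This proves the first part of (6).

*2. Entropy of the counts.* For a nondegenerate Gaussian vector $V\in\mathbb R^l$, the quantity $H(\lfloor sV\rfloor)-l\log s$ tends to the differential entropy of $V$ as $s\to\infty$ [15]. The correction changes entropies by $o(1)$, because it adds an integer vector whose second moment, and hence whose entropy, tends to zero. Apply this to $J+1$ and to $J$ consecutive count vectors and subtract:

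$$H(N_0\mid N_{-J},\dots,N_{-1})=\frac d2\log(2\pi e\sigma^2k)+\frac12\log\det\Sigma+o(1).\tag{8}$$

*3. Entropy of the order of letters.* Stirling's formula gives

$$H(W_0\mid N_0)=k\,\mathbf EH(N_0/k)-\frac d2\log(2\pi k)-\frac12\log\det\Sigma+o(1).\tag{9}$$

Indeed, the expansion of the multinomial coefficient is uniform for $\|N_0/k-\theta^0\|\le k^{-1/4}$. The complementary event has probability $O(1/k)$, and on it the error is $O(\log k)$.

Now expand $H$ to second order at $\theta^0$. The remainder is bounded on the whole simplex by a constant times the cube of the distance. Since $\mathbf EN_0/k=\mathbf E\theta$, the linear terms cancel, and (7) gives

$$k\,\mathbf EH(N_0/k)=k\,\mathbf EH(\theta)-\frac d2+o(1).\tag{10}$$

*4. Conclusion.* From (8)–(10),

$$H(W_0\mid W_{-J},\dots,W_{-1})=k\,\mathbf EH(\theta)+d\log\sigma+o(1).$$

By the chain rule, the left side is a sum of $k$ conditional entropies of single letters. Each is conditioned on at least $Jk\ge h$ preceding letters. Forgetting the additional letters and the shift can only increase entropy. Hence the left side is at most $kH(a_0\mid a_{-h},\dots,a_{-1})$. Divide by $k\sim h/J$ to obtain (6). ◇

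**Theorem 2** *Let $X=[-\rho,\rho]$ with $0<\rho<K/\delta$, and put $K'=K-\delta\rho$. The two payoffs $\pm K'x-\delta x^2/2$ satisfy the conditions of Theorem 1. Every window rule of length $h$ has, on some sequence of these payoffs, loss at least*

$$(1-o(1))\frac{\pi^2K'^2}{8\delta h},$$

*where $o(1)$ does not depend on the rule. Since $\rho$ can be arbitrarily small, the constant $\pi^2/8$ in Theorem 1 is optimal.*

**Proof.** Apply Lemma 3 with letters $\pm1$ and $\theta^0=(\frac12,\frac12)$, and take $f^t(x)=K'a_tx-\delta x^2/2$. Let $b$ be the limiting mean of the letters, and let $q=\mathbf E[a_0\mid a_{-h},\dots,a_{-1}]$. We have $\mathbf Eb^4=O(h^{-2})$.

By the ergodic theorem, the average payoff of a window rule converges almost surely. The mean of the limit is at most $K'^2\mathbf Eq^2/(2\delta)$. The average payoff of the best fixed point tends to $K'^2b^2/(2\delta)$ if $K'|b|\le\delta\rho$, and it is always nonnegative. So the expected loss is at least

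$$\frac{K'^2}{2\delta}\big(\mathbf Eb^2-\mathbf Eq^2\big)-O(h^{-2}).$$

The function $I(s)=\log2-H(\frac{1+s}2,\frac{1-s}2)$ satisfies $s^2/2\le I(s)\le s^2/2+s^4$ on $[-1,1]$. Inequality (6) says that $\mathbf EI(b)-\mathbf EI(q)\ge c/h$. Hence $\frac12(\mathbf Eb^2-\mathbf Eq^2)\ge c/h-O(h^{-2})$. Some realization has at least the expected loss, and $c<\pi^2/8$ was arbitrary. ◇

## 4 Sliding window portfolios on stock markets

We return to the simplex $X$ and to logarithmic payoffs. Write $\mathbf 1=(1,\dots,1)$.

**Definition 3 (Finite market)**

*A finite market is a finite set $Z=\{z_a\}$ of nonzero nonnegative vectors which spans $\mathbb R^m$. A state price vector is a vector $\alpha\ge0$ with $\sum_a\alpha_az_a=\mathbf 1$. The market is free of arbitrage if it has a strictly positive state price vector, and it is complete if in addition $|Z|=m$. We denote by $r(Z)$ the smallest number of positive coordinates of a state price vector.*

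A state price vector with smallest support uses linearly independent outcomes, so $r(Z)\le m$. If $r(Z)=m$, then by Carathéodory's theorem the support of every state price vector spans $\mathbb R^m$. Complete markets have $r(Z)=m$.

For any state price vector $\alpha$ and portfolio $x$, the numbers

$$q_a(x)=\alpha_a\langle z_a,x\rangle\tag{11}$$

form a probability vector. On outcomes with $\alpha_a>0$, a ratio of wealths is therefore a ratio of probabilities.

**Theorem 3** *Suppose that $Z$ is a finite market free of arbitrage, that $r(Z)=m$, and that $0<\varepsilon<1/m$. Then*

$$\frac{(m-1)\pi^2}8\le\liminf_{h\to\infty}hL_h(Z,X_\varepsilon)\le\limsup_{h\to\infty}hL_h(Z,X_\varepsilon)<\infty.$$

*If the market is complete, then $hL_h(Z,X_\varepsilon)\to(m-1)\pi^2/8$.*

**Proof.**

*1. Lower bound.* Take a state price vector with exactly $m$ positive coordinates, and use only the corresponding outcomes. The map (11) is then affine and injective. Thus $q(X_\varepsilon)$ is a neighbourhood, in the probability simplex, of the positive vector $\theta^0=q(\mathbf 1/m)$. Draw the outcomes from Lemma 3, and measure payoffs by $\log q_a(x)$.

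If a rule is ruined with positive probability, there is nothing to prove. Otherwise its average payoff converges, and the mean of the limit is at most $-H(a_0\mid a_{-h},\dots,a_{-1})$. The limiting payoff of the best $u\in X_\varepsilon$ is bounded, and it equals $-H(\theta)$ when $\theta\in q(X_\varepsilon)$. By (6), this event fails with probability $O(h^{-2})$, and the expected loss is at least $c/h-O(h^{-2})$. Let $c\uparrow d\pi^2/8$.

*2. Local curvature.* Gradients, quadratic forms, balls and densities are now taken within the affine hull of $X$. For a probability vector $\nu$ on $Z$ and $u\in X_\varepsilon$, put

$$G_\nu(x)=\sum_a\nu_a\log\langle z_a,x\rangle,\qquad\Gamma(\nu,u)=\max_XG_\nu-G_\nu(u).$$

The maximum equals the supremum over the interior of $X$, so $\Gamma$ is lower semicontinuous. Also $\Gamma\le\log(1/\varepsilon)$.

By the first order conditions, $\Gamma(\nu,u)=0$ exactly when $\nu_a=\alpha_a\langle z_a,u\rangle$ for some state price vector $\alpha$. In that case

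$$-\nabla^2G_\nu(u)=M_\alpha(u):=\sum_a\frac{\alpha_az_az_a^T}{\langle z_a,u\rangle},$$

which is positive definite because $r(Z)=m$. The state price vectors form a compact set. Hence a fixed multiple $M$ of one of the functions $M_\alpha$ satisfies, for some $\kappa\ge1$,

$$\kappa^{-1}M(u)\preceq M_\alpha(u)\preceq M(u)\qquad\text{for all }\alpha\text{ and all }u\in X_\varepsilon.$$

On a complete market $\alpha$ is unique, and we take $\kappa=1$.

Fix $J\ge1$ and $\lambda>1$. Let $p$ attain (4), and put $A=\sum_i|p_i|$. Denote by $B_u$ the ball of radius $\rho$ around $u$. We choose $\rho>0$ and $\gamma>0$ so that, for every $u\in X_\varepsilon$:

- (a) $B_u\subset X_{\varepsilon/2}$, and $\lambda^{-1}M(u)\preceq M(x)\preceq\lambda M(u)$ on $B_u$.
- (b) If $\Gamma(\nu,u)\le\gamma$, then $(\lambda\kappa)^{-1}M(u)\preceq-\nabla^2G_\nu\preceq\lambda M(u)$ on $B_u$.
- (c) If $\Gamma(\nu,u)\le\gamma$, then every maximizer of $G_\nu$ lies within $\rho/(2A)$ of $u$.

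This is possible because the compact sets $\{\Gamma\le\gamma\}$ shrink to $\{\Gamma=0\}$ as $\gamma\downarrow0$. Uniform continuity then gives (a) and (b) for small $\rho$ and $\gamma$. Decreasing $\gamma$ further makes $\nabla G_\nu(u)$ uniformly small, and (c) follows from (b) and concavity.

*3. The strategy.* Use blocks of length $k=\lfloor(h+1)/(J+1)\rfloor$. Let $\nu_j$ be the outcome frequencies of block $j$, and let $y_j$ be a maximizer of $G_{\nu_j}$, selected by a fixed convention. Forecast $y_j$ by the affine combination

$$\hat y_j=-\sum_{i=1}^Jp_iy_{j-i}.$$

Define $\tau>0$ by $1+\tau=\lambda^2\kappa\Lambda_J^2$. At the start of block $j$, divide the wealth among constant rebalanced portfolios and let each share run until the block ends, as in [4]. A fraction $1/k$ is spread uniformly over $X$. The rest follows the Gaussian law with mean $\hat y_j$ and covariance $\tau(kM(\hat y_j))^{-1}$, conditioned on $X$. If $\hat y_j\notin X_{\varepsilon/2}$, all the wealth is spread uniformly.

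Let $S_j$ be the wealth factor of the block. The portfolios $(ky_j+x)/(k+1)$, $x\in X$, fill a fraction $(k+1)^{-d}$ of $X$, and each earns at least $1/e$ of the wealth of $y_j$. This argument, taken from [2], shows that for $k\ge2$

$$\log S_j\ge kG_{\nu_j}(y_j)-C\log k,\qquad C=C(m).\tag{12}$$

*4. Regular blocks.* Fix $u\in X_\varepsilon$, and write $|v|^2=v^TM(u)v$ and $\Gamma_j=\Gamma(\nu_j,u)$. Call block $j$ *good* if $\Gamma_j\le\gamma$, and *bad* otherwise. Call it *regular* if it and its $J$ predecessors are good.

In a regular block, (c) places $y_j$ and $\hat y_j$ within $\rho/2$ of $u$. On $B_u$, property (b) gives

$$G_{\nu_j}(x)\ge G_{\nu_j}(y_j)-\tfrac\lambda2|x-y_j|^2.$$

By (a), the Gaussian part of the allocation has density on $B_u$ at least $\lambda^{-d}\varphi$, where $\varphi$ is the Gaussian density with mean $\hat y_j$ and covariance $\tau(k\lambda M(u))^{-1}$. Over the whole affine hull,

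$$\int\varphi(x)e^{-k\lambda|x-y_j|^2/2}\,dx=(1+\tau)^{-d/2}\exp\Big(-\frac{k\lambda|y_j-\hat y_j|^2}{2(1+\tau)}\Big).$$

The integrand is proportional to a Gaussian density with covariance $O(1/k)$ and with mean on the segment from $\hat y_j$ to $y_j$. So $B_u$ carries a fraction $1-o(1)$ of the integral, uniformly in $u$ and in the data. Consequently

$$\log S_j\ge kG_{\nu_j}(u)+k\Gamma_j-\frac{k\lambda|y_j-\hat y_j|^2}{2(1+\tau)}-\frac d2\log(\lambda^4\kappa\Lambda_J^2)-o(1).\tag{13}$$

*5. Summation.* Consider the blocks completed by a given time. Put $e_j=y_j-u$ for the good ones, and $e_j=0$ for every other integer $j$. By (b) and (c), $|e_j|^2\le2\lambda\kappa\Gamma_j$ in good blocks. Since $p$ is admissible, $y_j-\hat y_j=\sum_{i=0}^Jp_ie_{j-i}$ in regular blocks. Parseval's identity and (4) give

$$\sum_{j\ \mathrm{regular}}|y_j-\hat y_j|^2\le\Lambda_J^2\sum_j|e_j|^2\le\frac{2(1+\tau)}\lambda\sum_{j\ \mathrm{good}}\Gamma_j.$$

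Thus the gains $k\Gamma_j$ of the good blocks cover all the quadratic terms in (13).

For blocks which are not regular we use (12). A bad block prevents at most $J+1$ blocks from being regular. Its own gain exceeds $k\gamma$, which is larger than $(J+1)C\log k$ for large $k$. The initial blocks and the last incomplete block contribute a quantity bounded independently of the horizon and of $u$.

The strategy therefore loses at most $\frac d2\log(\lambda^4\kappa\Lambda_J^2)+o(1)$ per block. Apply Lemma 1, let $h\to\infty$, and then let $\lambda\downarrow1$:

$$\limsup_{h\to\infty}hL_h(Z,X_\varepsilon)\le d(J+1)\Big(\frac12\log\kappa+\log\Lambda_J\Big).$$

This bound is finite. If $\kappa=1$, it tends to $d\pi^2/8$ as $J\to\infty$, by (5). ◇

When $r(Z)<m$, the market can fill the window with outcomes which offer no profit and reveal nothing about some directions of the best portfolio. The investor must then learn these directions again.

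**Theorem 4**

1. *For every set $Z$ of nonzero nonnegative vectors,*
$$L_h(Z,X)\le\frac{\frac{m-1}2\log(h+2)+\log2}{h+1}.$$
2. *Suppose that $Z$ is a finite market free of arbitrage, that $r=r(Z)<m$, and that $0<\varepsilon<1/m$. Then*
$$L_h(Z,X_\varepsilon)\ge\frac{m-r}{2h}\big(\log h-\log\log h-O(1)\big).$$

**Proof.**

1. This part only combines known results. On any $n$ periods, the wealth of the BCRP is at most $2(n+1)^{(m-1)/2}$ times that of the Dirichlet$(\frac12,\dots,\frac12)$ universal portfolio [5]. Restart this portfolio every $h+1$ periods and use Lemma 1 with $J=0$.

2. Let $\alpha^+$ be a strictly positive state price vector, and let $\alpha^0$ be one supported on $r$ outcomes. Let $V$ be the orthogonal complement of these $r$ outcomes. It has dimension $m-r$ and is orthogonal to $\mathbf 1$. Draw $u$ uniformly from a small ball of $\mathbf 1/m+V$ contained in $X_\varepsilon$.

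Given $u$, generate independent outcomes in cycles. A cycle consists of $h$ quiet periods with law $\alpha_a^0\langle z_a,u\rangle$, followed by $k=\lfloor h/\log h\rfloor$ active periods with law $\alpha_a^+\langle z_a,u\rangle$. The quiet law does not depend on $u$.

By (11), the expected shortfall against $u$ in a quiet period is an average of relative entropies, so it is nonnegative. When the active periods begin, the window is independent of $u$ and of the active word $W$. Conditionally on this window, (11) turns the rule into a probability distribution for $W$ which does not depend on $u$. Its expected shortfall over the active periods is therefore at least the mutual information $I(u;W)$.

Since $Z$ spans $\mathbb R^m$ and $\alpha^+>0$, the vector $u$ is a linear function of the active law. The frequencies in $W$ thus give an estimate of $u$ in $\mathbf 1/m+V$ with mean square error $O(1/k)$. A Gaussian law maximizes differential entropy for a given second moment, so

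$$I(u;W)\ge\frac{m-r}2\log k-O(1).$$

Divide by the cycle length $h+k$ and apply the ergodic theorem to the cycles. Some realization has at least the expected loss. ◇

**Corollary 2** *Let $Z$ be a set of nonzero nonnegative vectors containing a cube $[z^-,z^+]^m$ with $0<z^-<z^+$. Then $L_h(Z,X)\sim(m-1)(\log h)/(2h)$.*

**Proof.** The cube contains $z^-\mathbf 1$ and the $m$ vectors obtained from it by raising one coordinate to $z^+$. They form a finite market free of arbitrage with $r=1$. Apply both parts of Theorem 4. ◇

A *horse race* is the complete market whose outcomes are the unit vectors. For this market the order $1/h$ also holds against benchmarks on the boundary of the simplex.

**Theorem 5** *For the horse race and every $h\ge1$,*

$$L_h(Z,X)\le\frac{m\log6}{\lfloor(h+1)/2\rfloor}\le\frac{3.6\,m}h.$$

**Proof.** Use blocks of length $k=\lfloor(h+1)/2\rfloor$, with frequencies $\nu_j$. Suppose that $i$ races of block $j$ have been run and that horse $a$ has won $n_a$ of them. Bet on it the fraction

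$$\frac{1+k\nu_{j-1,a}/5+n_a}{m+k/5+i}.$$

Comparing sums with integrals, we find

$$\log S_j\ge\sum_a\int_{k\nu_{j-1,a}/5}^{k\nu_{j-1,a}/5+k\nu_{j,a}}\log s\,ds-\int_{k/5}^{6k/5}\Big(\log s+\frac ms\Big)ds.$$

At horizon $n$ it suffices to consider benchmarks with $u_a\ge1/(mn)$, since this restriction changes the best logarithmic wealth by $O(1)$. Put $\bar\nu_j=(\nu_{j-1}+5\nu_j)/6$ and $R(\nu)=\sum_a\nu_a\log(\nu_a/u_a)$. Evaluation of the integrals gives

$$\log S_j-k\sum_a\nu_{j,a}\log u_a\ge\frac k5\big(6R(\bar\nu_j)-R(\nu_{j-1})\big)-m\log6.\tag{14}$$

We have $R(\nu)=\sum_au_a\psi(\nu_a/u_a-1)$, where $\psi(s)=(1+s)\log(1+s)-s$. Define also $\Omega(\nu)=\sum_au_a\psi(|\nu_a/u_a-1|)$. The ratio

$$\frac{\psi(s)}{s^2}=\int_0^1\frac{1-v}{1+sv}\,dv$$

is decreasing. It equals $1$ at $s=-1$ and exceeds $3/8$ at $s=1$. Hence $\Omega\le R\le\frac83\Omega$, and $\psi(3s/2)\le\frac94\psi(s)$ for $s\ge0$.

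The function $\psi(|s|)$ is convex and even, and

$$\nu_j-u=\tfrac45\cdot\tfrac32(\bar\nu_j-u)+\tfrac15(u-\nu_{j-1}).$$

It follows that $\Omega(\nu_j)\le\frac95\Omega(\bar\nu_j)+\frac15\Omega(\nu_{j-1})$. Each value of $R$ is $O(\log n)$, so summation over the blocks gives

$$\sum_jR(\nu_{j-1})\le\frac83\cdot\frac94\sum_j\Omega(\bar\nu_j)+O(\log n)\le6\sum_jR(\bar\nu_j)+O(\log n).$$

By (14), the loss is at most $(m\log6)/k$. Apply Lemma 1 with $J=1$. ◇

## 5 Examples and directions for further research

Take cash and one stock which doubles or halves in each period, and fix $0<\varepsilon<1/2$. This market is complete, so by Theorem 3 the best window rule loses asymptotically $\pi^2/(8h)$ against $X_\varepsilon$. Now allow the stock also to stay unchanged. Then $r(Z)=1$, and by Theorem 4 the loss becomes asymptotic to $(\log h)/(2h)$. The new outcome affects nobody's wealth, but it pushes informative observations out of the window.

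If the stock can instead move by any of finitely many positive factors, some above one, some below one and none equal to one, then $r(Z)=2$. The order is again $1/h$.

The following questions are not settled here.

- For horse races against the whole simplex, Theorems 3 and 5 give the order of the loss but not its constant. We do not know whether horses which win only a bounded number of races per window raise it above $(m-1)\pi^2/8$.
- For incomplete finite markets with $r(Z)>1$, we have found the order against $X_\varepsilon$ but not the leading constant.
- The relay portfolio uses $h$ gradients per period. We do not know whether a window rule can attain the same constant with far fewer.

## References

[1] A. Beygelzimer, E. Hazan, S. Kale and H. Luo. Online gradient boosting. In *Advances in Neural Information Processing Systems 28*, 2015.

[2] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

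[3] D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 128:187–206, 2004.

[4] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

[5] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42:348–363, 1996.

[6] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In *International Conference on Machine Learning*, 2019.

[7] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.

[8] A. A. Gaivoronski and F. Stella. Nonstationary optimization approach for finding universal portfolios, 2000. See also *Annals of Operations Research*, 100:165–188, 2000.

[9] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

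[10] E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*, 15:2489–2512, 2014.

[11] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *International Conference on Machine Learning*, 2009.

[12] R. E. Krichevskiy. Laplace's law of succession and universal encoding. *IEEE Transactions on Information Theory*, 44:296–303, 1998.

[13] M. Lachance, E. B. Saff and R. S. Varga. Inequalities for polynomials with a prescribed zero. *Mathematische Zeitschrift*, 168:105–116, 1979.

[14] E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 50:1506–1523, 2004.

[15] A. Rényi. On the dimension and entropy of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10:193–215, 1959.

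[16] J. Schneider and K. Vodrahalli. Online learning with bounded recall. In *International Conference on Machine Learning*, PMLR 235:43791–43803, 2024.

[17] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[18] A. Zapechelnyuk. Better-reply dynamics with bounded recall. *Mathematics of Operations Research*, 33:869–879, 2008.

[19] Y.-J. Zhang, Y.-X. Wang, P. Zhao and K. Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
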